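# Trim the Charge and Keep the Clock: Loss-Free Carbon Footprint Optimization for E-Trucks with a Small Battery Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the carbon footprint optimization (CFO) problem of Su, Lin and Chen, in which an e-truck chooses its path, speeds and charging stops under a hard deadline and time-varying carbon intensities. Their dual-subgradient algorithm has only a posterior bound, which we show can be vacuous. The best prior guarantee known to us needs an $\epsilon$ fraction of extra battery, loses a further factor $1+\epsilon$ in carbon, and assumes that the intensity is frozen during charging. We remove both the carbon loss and the frozen-intensity assumption. Our algorithm returns an exactly feasible plan that emits **no more than any plan with a battery margin of $\epsilon$**. Its running time is polynomial in the input length, the number of stops and $1/\epsilon$. For frozen intensity, it improves the ratio $(1+\epsilon,1+\epsilon)$ to $(1,1+\epsilon)$ and the dependence of the running time from $\epsilon^{-5}$ to $\epsilon^{-3}$. It also yields lower bounds that converge to the true optimum on every instance. Unless P = NP, the margin can be neither removed nor replaced by a deadline extension.

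## 1 Introduction

The emissions of an electric truck depend on where and when it charges. Su, Lin and Chen [1] formulated the resulting planning problem, CFO, and proved it NP-hard. Their main result is a dual-subgradient algorithm whose dual value converges at an inverse-square-root rate. If an iterate happens to be feasible, its loss is bounded in terms of its multipliers and constraint residuals. Su, Lin, Chen and Zeng [2] later gave a bi-criteria approximation scheme for a simplified footprint.

Even feasibility is NP-hard [2], so some slack is unavoidable. We show that slack in the battery alone is enough. Three obstacles stand in the way.

*The duality gap.* A mixture of two routes can satisfy constraints that neither route satisfies. The dual optimum may then be zero while every feasible plan emits carbon.

*Two exact criteria.* The usual dynamic program keeps one quantity exact and rounds the others. We need both time and carbon to be free of error.

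*Variation within a charging session.* Spare battery lets the truck charge slightly less, and the carbon saved might pay for rounding. However, shortening a session saves nothing if its emissions are concentrated in the middle.

Our **contributions** are as follows; see Table 1.

▷ We give an algorithm with an a priori guarantee for the formulation of [1] (Theorem 2). It meets the deadline and has no carbon loss against plans with margin $\epsilon$. The intensity may vanish and may be arbitrarily steep.

▷ We obtain lower bounds that converge to the primal optimum (Corollary 1). When intensities have bounded ratio, we attain the optimum of [1] by using an arbitrarily small part of its battery reserve (Corollary 2).

▷ For the frozen footprint of [2], we obtain the ratio $(1,1+\epsilon)$ with a smaller running time (Theorem 3).

▷ We show that the running time cannot be polylogarithmic in $1/\epsilon$ or in the number of turning points of the intensities, unless P = NP (Theorem 1).

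| Method | Footprint | Carbon guarantee | Battery slack | Time |
|---|---|---|---|---|
| Dual subgradient [1] | integral | posterior, if an iterate is feasible | none | $qmn+q/\epsilon^4$ per iteration |
| Bi-criteria scheme [2] | frozen | factor $1+\epsilon$ | $\epsilon$ | $q^2n^5/\epsilon^5$ |
| **This work** | frozen | **factor 1** | $\epsilon$ | $qmn/\epsilon^3$ |
| **This work** | integral | **factor 1** | $\epsilon$ | $qmn/\epsilon^3+q^3/\epsilon^5$ |

*Table 1. Guarantees for $n$ nodes, $m$ edges and $q$ stations. The number of stops and the number of pieces per intensity function are fixed. Logarithmic factors, including those in the range of footprint values, are omitted.*

## 2 Related Work

**Carbon footprint optimization.** The model and its expansion into stages come from [1] and are developed further in [3]. The closest work is [2]. It first tabulates fastest trips between stations. It then computes earliest arrival times for rounded battery levels and carbon budgets. We adopt this two-phase design. Our additions are the rounding argument of Lemma 2 and the recursion that exploits it.

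**Restricted shortest paths.** Rounding and scaling for this problem is classical [4], and Deng et al. [5] extended it to speed planning. Our first phase combines it with the geometric sampling of edge trade-offs used by Lorenz et al. [6] and with Johnson's potentials [7]. Herzel et al. [8] study approximations that are exact in one objective. Relaxing a capacity in exchange for an optimal objective value is the dual-approximation idea of Hochbaum and Shmoys [9].

**Electric vehicle routing.** Strehler et al. [10] give approximation schemes for electric and hybrid vehicles. Dorfman et al. [11] compute minimum-cost plans exactly when speeds and prices are fixed and there is no deadline. They observe that a time limit makes their problem NP-hard.

## 3 Problem Formulation

### 3.1 System Model

**Roads.** The network is a directed graph $(\mathcal V,\mathcal E)$ with $n$ nodes and $m\ge n-1$ edges. It contains a set $\mathcal V_c$ of $q\ge1$ stations. Crossing edge $e$ in time $t\in[t_e^{lb},t_e^{ub}]$, where $t_e^{lb}>0$, consumes energy $c_e(t)$.

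The function $c_e$ is continuous and non-increasing, and it may be negative. For the convex functions of [1], monotonicity loses nothing: a travel time beyond the minimizer is dominated by driving faster and idling.

The battery has capacity $B$. We assume that *no walk regenerates more than a full battery*, that is, every walk consumes at least $-B$. In particular, no cycle has negative consumption.

**Charging.** Station $v$ has a concave charging curve $\Phi_v$ that increases strictly from $\Phi_v(0)=0$ to $B$. Its inverse $\Psi_v$ is convex on $[0,B]$.

A *session* $(v,a,b,\theta)$ raises the state of charge (SoC) from $a$ to $b\ge a$ during the window $[\theta+\Psi_v(a),\theta+\Psi_v(b)]$. The SoC at time $\tau$ is then $\Phi_v(\tau-\theta)$. We call $\theta$ the *offset*, and we call the session *empty* if $a=b$.

**Footprint.** Let $\pi_v\ge0$ be the continuous carbon intensity and $\eta$ the charging efficiency. As in [1], a session emits

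$$
f_v(a,b,\theta)=\frac1\eta\int_{\theta+\Psi_v(a)}^{\theta+\Psi_v(b)}\pi_v(\tau)\,\Phi_v'(\tau-\theta)\,d\tau
=\frac1\eta\int_a^b\pi_v(\theta+\Psi_v(x))\,dx. \tag{1}
$$

The *frozen* footprint of [2] is $(b-a)\,\pi_v(\theta+\Psi_v(a))/\eta$. We use (1) unless stated otherwise.

**Input.** All data are rational. As in the experiments of [1], $\Phi_v$ and $\pi_v$ are piecewise linear, and they are given by their breakpoints. Let $P_v$ be a smallest set of breakpoints that cuts the horizon $[0,T]$ into intervals on which $\pi_v$ is monotone. We call these *turning points* and write $Z=\sum_v|P_v|$.

We access $c_e$ through its values at the two endpoints and through *edge queries*. Given $x\ge c_e(t_e^{ub})$ and $\zeta>0$, a query returns $t_e^{lb}$ if $c_e(t_e^{lb})\le x+\zeta$. Otherwise it returns some $t$ with $x<c_e(t)\le x+\zeta$. Bisection does this in polynomial time for the polynomial consumption rates used in [1].

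### 3.2 Carbon Footprint Optimization with a Margin

**Plans.** We are given an origin $s$, a destination $d$, a deadline $T$, a stop limit $N\ge1$, an initial SoC $\beta_0\in[0,B]$ and a reserve ratio $\alpha\in[0,1)$.

A plan has $k\le N$ stops. Stop $i$ consists of a session $(v_i,a_i,b_i,\theta_i)$ with $\alpha B\le a_i\le b_i\le B$, and a departure time $\tau_i$. Put
$$(v_0,b_0,\tau_0)=(s,\beta_0,0),\qquad (v_{k+1},a_{k+1})=(d,\alpha B).$$
Leg $i$ is a walk from $v_{i-1}$ to $v_i$ with chosen travel times of total $t_i$. We require

$$
\begin{aligned}
\tau_{i-1}+t_i+t_w^{lb}&\le\theta_i+\Psi_{v_i}(a_i), &\quad \theta_i+\Psi_{v_i}(b_i)&\le\tau_i,\\
\Psi_{v_i}(b_i)-\Psi_{v_i}(a_i)&\le t_c^{ub}, & \tau_k+t_{k+1}&\le T,
\end{aligned}\tag{2}
$$

for $1\le i\le k$. Here $t_w^{lb}$ is the overhead of a stop and $t_c^{ub}$ is the longest allowed session. The footprint of a plan is the sum over its sessions.

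**Margin.** Consider a leg that leaves with SoC $b$, consumes $c_1,\dots,c_r$, and must arrive with SoC at least $a$. We define *margin $\mu$* under either of two battery rules.

- The *stage rule* of [1] requires $b-\sum_jc_j\ge a+\mu B$.
- The *segment rule* of [2] sets $y_0=b$ and $y_j=\min\{B,y_{j-1}-c_j\}$. It requires $y_j\ge\mu B$ for all $j$, and $y_r\ge a+\mu B$.

A plan has margin $\mu$ if all its legs do. Let $\mathrm{OPT}(\mu)$ be the least footprint of such a plan, or $\infty$ if there is none. This function is non-decreasing. Plans with margin $0$ are *feasible*, and $\mathrm{OPT}=\mathrm{OPT}(0)$.

Under the stage rule, $\mathrm{OPT}$ is the optimum of the formulation in [1]. That formulation also ties the scheduled arrival times and SoCs to the legs by inequalities, so it permits idling.

The SoC recursion is monotone and 1-Lipschitz, and cycles do not gain energy. Hence two facts hold under both rules.

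- **(F1)** Deleting a cycle from a leg preserves its margin and does not increase its duration.
- **(F2)** Lowering $b$ by at most $x\ge0$ and raising $a$ by at most $x'\ge0$ costs at most $(x+x')/B$ in margin.

The next theorem marks the limits of what can be achieved. All proofs are in the appendix.

**Theorem 1.** *Unless P = NP, neither task below can be done in polynomial time, under either battery rule.*

*(a) Given $\epsilon>0$ in binary, find a plan with margin $0$ whose footprint is within any finite factor of $\mathrm{OPT}(\epsilon)$. This holds even if $N=1$, a plan with margin $1/4$ is supplied, and the output may ignore the deadline.*

*(b) Given periodic intensities, each described by a single period, find a feasible plan with footprint at most $\mathrm{OPT}(1/10)$.*

### 3.3 Remark on Challenges and Novelty

**Remark on challenges.** A faster dual method would not by itself strengthen the bound of [1].

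**Proposition 1.** *There is an instance with one station on which the Lagrangian dual of [1] has value $0$, while $\mathrm{OPT}(\mu)=1/4+2\mu$ for $|\mu|\le1/8$. On this instance, the posterior bound of [1] on $\mathrm{ALG}-\mathrm{OPT}$ is never smaller than the footprint $\mathrm{ALG}$ of the iterate itself.*

Theorem 1(b) shows a second difficulty. Even a constant battery margin does not automatically pay for an error in carbon. A loss-free algorithm must use the shape of the intensity functions.

**Remark on novelty.** We trim a little energy from both ends of each session and distinguish two cases.

- If the intensity is monotone during the session, one trimmed end is its dirtiest part. The carbon saved pays for rounding the *footprint*.
- Otherwise the session contains a turning point. By concavity, its last part is its slowest. The time saved pays for rounding the *departure time* to one of a few moments measured from that turning point.

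In the second case we can store the footprint without rounding, because there are only polynomially many such moments.

## 4 An Efficient Algorithm with No Carbon Loss

Fix rationals $\mu\ge-1$ and $0<\epsilon\le1$. Set

$$
K=\lceil10/\epsilon\rceil,\qquad \delta=B/K,\qquad X=(\alpha B+\delta\mathbb Z)\cap[\alpha B,B].
$$

Let $h$ be the largest integer power of two with $h\le\min_v\Psi_v(\delta)$. Convexity gives

$$
\Psi_v(x+\delta)-\Psi_v(x)\ge h\qquad(0\le x\le B-\delta). \tag{3}
$$

### 4.1 The Rounded Problem

**Legs.** The road network enters only through one table. Its sources $(u,b)$ are $(s,\beta_0)$ and the pairs in $\mathcal V_c\times X$. Its targets $(v,a)$ are $(d,\alpha B)$ and the pairs in $\mathcal V_c\times X$.

**Lemma 1.** *In $O(qmnK^3\log 2n)$ operations we can compute a table $\mathrm{Leg}(u,b,v,a)$ with two properties.*

1. *Each finite entry is the duration of a stored leg from $(u,b)$ to $(v,a)$ with margin $\mu$.*
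2. *Each entry is at most the duration of every such leg with margin $\mu+5/K$.*

**Anchors.** For $b\in X$ with $b+\delta\le B$, define the *anchor times*

$$
A(v,b)=\bigl\{p+j\,(\Psi_v(b+\delta)-\Psi_v(b)) : p\in P_v,\ j=0,\dots,K\bigr\}. \tag{4}
$$

For the remaining $b\in X$, let $A(v,b)=\emptyset$.

A *grid plan* is a plan whose legs come from the table, whose sessions have $a_i,b_i\in X$, and whose nonempty sessions have offsets in $h\mathbb Z$. Every grid plan has margin $\mu$. Stop $i$ is *anchored* if $\tau_i\in A(v_i,b_i)$.

**Lemma 2.** *For every plan with margin $\mu+\epsilon$ and footprint $F$, there is a grid plan with*
$$F'+S/K\le F,$$
*where $F'$ is its footprint and $S$ is the footprint of its unanchored stops.*

### 4.2 A Dynamic Program with Anchors

One *run* uses a carbon unit $\gamma$ and $J=2NK+N$. At stage $i$ it keeps a set $\mathcal W_i$ of *base values* and the set of carbon *levels*

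$$\mathcal L_i=\{w+j\gamma : w\in\mathcal W_i,\ j=0,\dots,J\}.$$

For $\ell\in\mathcal L_i$, the entry $\mathrm{Dep}_i(v,b,\ell)$ is the earliest time found for leaving the $i$-th stop at $v$ with SoC $b$ and footprint at most $\ell$. Initially $\mathcal W_0=\{0\}$ and $\mathrm{Dep}_0(s,\beta_0,\ell)=0$ for all $\ell\in\mathcal L_0$. Other initial entries, and minima over empty sets, are $\infty$.

**Driving.** For $v\in\mathcal V_c$, $a\in X$ and $\ell\in\mathcal L_{i-1}$, the truck is ready to charge at time

$$
R_i(v,a,\ell)=t_w^{lb}+\min_{u,b}\bigl\{\mathrm{Dep}_{i-1}(u,b,\ell)+\mathrm{Leg}(u,b,v,a)\bigr\}. \tag{5}
$$

**Charging.** Let $\mathcal O_i(v,b)$ consist of the following (time, carbon) pairs, for $\ell\in\mathcal L_{i-1}$ and with time at most $T$:

- $(R_i(v,b,\ell),\ell)$, which represents an empty session;
- $(\theta+\Psi_v(b),\ \ell+f_v(a,b,\theta))$, for $a<b$ in $X$ and $\theta\in h\mathbb Z$ with $\Psi_v(b)-\Psi_v(a)\le t_c^{ub}$ and $\theta+\Psi_v(a)\ge R_i(v,a,\ell)$.

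This set can be exponentially large, and we never list it. We sample it first at the anchor times and then at the levels:

$$
\mathcal W_i=\mathcal W_{i-1}\cup\Bigl\{\min\{c:(t,c)\in\mathcal O_i(v,b),\ t\le\hat t\,\} : v\in\mathcal V_c,\ b\in X,\ \hat t\in A(v,b)\Bigr\}, \tag{6}
$$

$$
\mathrm{Dep}_i(v,b,\ell)=\min\{t:(t,c)\in\mathcal O_i(v,b),\ c\le\ell\}\qquad(\ell\in\mathcal L_i). \tag{7}
$$

Infinite values are dropped from (6). The run ends by finding the least $\ell$ such that

$$
\mathrm{Dep}_i(u,b,\ell)+\mathrm{Leg}(u,b,d,\alpha B)\le T\quad\text{for some }u,\ b\text{ and }0\le i\le N. \tag{8}
$$

It returns the corresponding plan, if there is one.

**Lemma 3.** *A plan returned at level $\ell$ is a grid plan with footprint at most $\ell$. Conversely, suppose a grid plan has footprint $F'$, and its unanchored stops emit $S$ in total, with $\nu$ of them emitting a positive amount. Then every run with $\gamma\ge S/(2NK)$ returns a plan with footprint at most $F'+\nu\gamma$.*

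It remains to guess $S$. Let $F_{\max}=B\max_{v,\tau}\pi_v(\tau)/\eta$. Let $F_{\min}\in(0,F_{\max}]$ be a lower bound on every positive session footprint in a grid plan; Appendix A.7 gives an explicit one. Let $\Gamma$ be the set of powers of two in $[F_{\min}/(2NK),F_{\max}/K]$. If all intensities vanish, take $\Gamma=\{1\}$.

> **Algorithm 1.**
> 1. Compute the table of Lemma 1.
> 2. For each $\gamma\in\Gamma$, evaluate (5)–(7) for $i=1,\dots,N$ and extract a plan by (8).
> 3. Return the extracted plan of least footprint, with cycles deleted from its legs. Return NULL if there is none.

### 4.3 Performance Analysis

**Optimality.** Let $\mathrm{ALG}(\mu,\epsilon)$ be the footprint of the output, or $\infty$ for NULL. Our main result is the following.

**Theorem 2.** *Under either battery rule, a plan returned by Algorithm 1 meets the deadline, has at most $N$ stops and has margin $\mu$. On every instance,*
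$$\mathrm{OPT}(\mu)\le\mathrm{ALG}(\mu,\epsilon)\le\mathrm{OPT}(\mu+\epsilon).$$

With $\mu=0$, the output violates no constraint and is at least as clean as every plan with margin $\epsilon$. With $\mu=-\epsilon$, it emits at most $\mathrm{OPT}$ and misses each battery constraint by at most $\epsilon B$.

**Time complexity.** A *session query* is given $v,a,b$, an interval and a threshold. It returns the minimum of $f_v(a,b,\cdot)$ over the offsets of $h\mathbb Z$ in the interval. It also returns the first such offset at which $f_v$ is at most the threshold.

**Proposition 2.** *Let $\Lambda=|\Gamma|$. Up to factors logarithmic in $n$, $N$, $K$ and $Z$, Algorithm 1 uses*
$$O\bigl(qmnK^3+\Lambda N^2q^2K^3(1+NZK^2)\bigr)$$
*arithmetic operations, edge queries and session queries. The number $\Lambda$ is polynomial in the input length and $\log K$. With polynomial-time edge queries, the total bit complexity is polynomial in the input length, $N$ and $1/\epsilon$.*

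Fix $N$, $\epsilon$ and the number of turning points per station. Up to $\Lambda$ and logarithms, the whole algorithm then costs $O(qmn)$, which is the bound for a single iteration in [1].

**Convergence.** Two calls enclose the optimum.

**Corollary 1.** *For $\mu\ge0$,*
$$\mathrm{OPT}(\mu-\epsilon)\le\mathrm{ALG}(\mu-\epsilon,\epsilon)\le\mathrm{OPT}(\mu)\le\mathrm{ALG}(\mu,\epsilon)\le\mathrm{OPT}(\mu+\epsilon).$$
*On every instance, the lower bound $\mathrm{ALG}(-\epsilon,\epsilon)$ tends to $\mathrm{OPT}$ as $\epsilon\to0$. If $\bar\mu>0$ and $\mathrm{OPT}(\bar\mu+\epsilon)<\infty$, then the difference of the two outer terms, averaged over $\mu\in[0,\bar\mu]$, is at most $2\epsilon\,\mathrm{OPT}(\bar\mu+\epsilon)/\bar\mu$.*

On the instance of Proposition 1, our two bounds on $\mathrm{OPT}$ differ by at most $4\epsilon$ when $\epsilon\le1/8$.

**Using the reserve.** The guarantee can also be stated entirely within the formulation of [1].

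**Corollary 2.** *Assume the stage rule and $0<\pi_{\min}\le\pi_v\le\kappa\pi_{\min}$ for all $v$. Let the instance be feasible with reserve ratio $\alpha$, and let $0<\epsilon'\le\alpha$. In time polynomial in the input length, $N$ and $\kappa/\epsilon'$, we can find a plan that is feasible with reserve ratio $\alpha-\epsilon'$ and emits at most the optimum for reserve ratio $\alpha$.*

**The frozen footprint.** Following [2], take the segment rule with $\alpha=0$ and $\beta_0=B$. Let each continuous $\pi_v$ have at most $n_\pi$ monotone pieces, not necessarily linear, and count function evaluations and inversions as single operations. An enlarged battery has its added capacity at the bottom of the SoC range, where it charges at the initial power of $\Phi_v$.

**Theorem 3.** *For a feasible instance with frozen footprint and $0<\epsilon_\beta\le1$, we can compute a schedule for an initially full battery of capacity $(1+\epsilon_\beta)B$ that meets the deadline and emits at most $\mathrm{OPT}$. Up to logarithmic factors, the number of operations is*
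$$O\bigl((qmnN^3+\Lambda' n_\pi q^2N^5)/\epsilon_\beta^3\bigr).$$
*Here $\Lambda'=O(\log(2NF_{\max}/\hat F))$ if the computed grid plan has footprint $\hat F>0$, and $\Lambda'=1$ otherwise.*

The scheme of [2] emits up to $(1+\epsilon)\mathrm{OPT}$ and takes $O(n_\pi q^2n^5\epsilon^{-5})$ operations per step of a logarithmic search. Even for $N=q$, our bound is $O(n_\pi q^2n^5\epsilon^{-3})$ per search step, up to logarithms.

## 5 Discussion

**A binding limit on waiting.** Our comparison with [2] uses the regeneration assumption of Section 3.1 and allows idling. The model of [2] also lists an upper limit on waiting. If that limit binds, an earlier arrival no longer dominates a later one, and no multiplicative guarantee is possible unless P = NP.

To see this, forbid waiting and take positive integers $w_1,\dots,w_r$ with sum $2W$. Join $r$ pairs of zero-energy routes in series, where pair $j$ has durations $1$ and $1+w_j$. Add an edge into a station and an edge from it to $d$, each with duration $1$ and consumption $B$. Use a loose deadline and the frozen footprint with $\pi(\tau)=\min\{1,|\tau-r-1-W|\}$. Every truck with capacity in $[B,2B)$ must charge. It can do so without emissions exactly when some subset of the $w_j$ sums to $W$.

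**Practical performance.** Our results are worst-case guarantees, and we report no experiments. We do not claim that the exponents of $N$ and $1/\epsilon$ are optimal.

## 6 Conclusion

An arbitrarily small battery margin is the only slack needed to solve CFO in polynomial time. The deadline is met exactly and no carbon is lost to rounding, even when the intensity changes during charging. The method also supplies lower bounds that converge on every instance, including those on which the Lagrangian bound is zero.

## A Appendix

In A.1 and A.2, all speeds are fixed, $B=\eta=t_c^{ub}=1$, $\alpha=t_w^{lb}=0$ and $\Phi_v(t)=t$.

### A.1 Proof of Theorem 1

We reduce from Partition: given positive integers $w_1,\dots,w_r$ with sum $2W$, decide whether some subset sums to $W$.

**(a)** Set $\beta_0=1/4$ and $\epsilon=1/(8W+4)$. Connect $s$ to the only station by $r$ pairs of routes in series. In pair $j$:

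- the fast route takes time $1$ and consumes $w_j/(4W+2)$;
- the slow route takes time $1+3w_j$ and consumes nothing.

An edge with time $1$ and consumption $1/2$ leads from the station to $d$. The intensity is $0$ until time $r+3W+1$, rises linearly to $1$ over one time unit, and then stays at $1$. Let $T=r+6W+3$. Taking every slow route and the session from $a=0$ to $b=3/4$ gives a plan with margin $1/4$.

Suppose a subset sums to $W$, and drive fast exactly on it. The truck arrives at time $r+3W$ with SoC $\epsilon$. The session from $a=0$ to $b=1/2+\epsilon$ emits nothing, so $\mathrm{OPT}(\epsilon)=0$.

Suppose no subset sums to $W$. A plan with margin $0$ must stop at the station, so its fast routes have total weight at most $W+1/2$, and hence at most $W-1$. It arrives no earlier than $r+3W+3$ and charges at least $1/4$. It therefore emits at least $1/4$, whatever the deadline. Testing whether the output has zero footprint decides Partition.

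**(b)** Set $\beta_0=1$, $N=r$, $M=2r+1$ and $T=(r+1)+MW+2r$. Place $r$ layers between $s$ and $d$, each with a clean station and a dirty station. Join consecutive layers completely, treating $s$ and $d$ as the outer layers. Every edge consumes $4/5$. An edge into the clean station of layer $j$ takes time $1+Mw_j$, and every other edge takes time $1$.

Clean stations have intensity $0$. The dirty station of layer $j$ has period $1/2$. Each period contains one triangular pulse of width $1/20$ and area $w_j$, and the intensity is $0$ elsewhere.

A feasible plan stops once in each layer, with $a\le1/5$ and $b\ge4/5$. Each session lasts at least $3/5$, so a dirty session covers a whole pulse. Let $w$ be the total weight of the layers where the plan uses the dirty station. Its footprint is at least $w$. The deadline gives $M(2W-w)\le MW+2r$, so $w\ge W$. Thus a feasible plan with footprint at most $W$ yields a partition.

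Conversely, given a partition, use the dirty stations on one side of it. Charge from $a=0$ to $b=9/10$ in every layer, starting each dirty session at the end of a pulse. Such a session meets exactly one pulse, and each stop takes less than $2$ time units. The plan has margin $1/10$, so $\mathrm{OPT}(1/10)\le W$. ∎

### A.2 Proof of Proposition 1

Take $N=1$, $\beta_0=1$, $T=5$ and $\pi\equiv1$. Two routes lead from $s$ to the station, with (time, consumption) equal to $(1,3/4)$ and $(7,1/4)$. An edge $(1,1/2)$ leads on to $d$.

Only the first route meets the deadline. For $|\mu|\le1/8$, the best plan with margin $\mu$ charges from $1/4-\mu$ to $1/2+\mu$. Hence $\mathrm{OPT}(\mu)=1/4+2\mu$.

The dual function $D(\lambda)$ of [1] relaxes the time and SoC constraints of each stage. Schedule arrival at the station at time $4$ with SoC $1/2$, no waiting or charging, and arrival at $d$ at time $5$ with SoC $0$. With either route, the objective and the second-stage residuals are zero. The first-stage (time, SoC) residuals are $(-3,1/4)$ for one route and $(3,-1/4)$ for the other.

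The two Lagrangian values therefore sum to zero. So $D(\lambda)\le0=D(0)$ for every $\lambda\ge0$. The posterior bound of [1] equals $\mathrm{ALG}-D(\lambda)$, which is at least $\mathrm{ALG}$. ∎

### A.3 Proof of Lemma 1

**Potentials.** Let $\omega(v)\in[-B,0]$ be the least consumption of a walk ending at $v$, the empty walk included. Bellman–Ford computes $\omega$ in $O(mn)$ operations. For $e=(v,v')$, the reduced consumption
$$\rho_e(t)=c_e(t)+\omega(v)-\omega(v')$$
is non-negative.

For SoC $y$ at node $v$, put $z=y+\omega(v)$. Crossing $e$ maps $z$ to $\min\{U+\omega(v'),\,z-\rho_e(t)\}$, where $U=B$ under the segment rule and $U=\infty$ under the stage rule. Thus $z$ never increases.

**Speeds.** Let $\zeta=\delta/n$. Form a list of integers starting at $0$, in which $k$ is followed by $k+1+\lfloor k/K\rfloor$, and stop at the first term that is at least $3nK$. The list has $O(K\log2n)$ terms. For $\rho\in[0,3B]$, the least listed $k$ with $k\zeta\ge\rho$ satisfies

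$$k\zeta\le(1+1/K)\rho+\zeta. \tag{9}$$

For each edge $e$ and each listed $k$ with $k\zeta\ge\rho_e(t_e^{ub})$, one edge query gives a time $t_{e,k}$ with $\rho_e(t_{e,k})\le(k+1)\zeta$. By monotonicity, $t_{e,k}\le t$ whenever $\rho_e(t)\le k\zeta$.

**State graph.** The states are the pairs $(v,z)$ with $z\in\zeta\mathbb Z\cap[-2B,B]$. Under the segment rule, delete those with $z-\omega(v)<\mu B$. Write $\lfloor\cdot\rfloor_\zeta$ for rounding down to $\zeta\mathbb Z$. Each $t_{e,k}$ gives arcs of that duration between existing states:
$$(v,z)\longrightarrow\bigl(v',\ \min\{\lfloor U+\omega(v')\rfloor_\zeta,\ z-(k+1)\zeta\}\bigr).$$

Define $\mathrm{Leg}(u,b,v,a)$ as the shortest duration from $(u,\lfloor b+\omega(u)\rfloor_\zeta)$ to a state $(v,z)$ with $z-\omega(v)\ge a+\mu B$. The graph is acyclic and has $O(mnK^2\log2n)$ arcs. There are $O(qK)$ sources, which gives the stated time.

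**Property 1.** Along any path of states, induction shows that the true value of $z$ is at least the recorded value. Hence the leg has margin $\mu$.

**Property 2.** Take a leg with margin $\mu+5/K$. By (F1) we may assume it has $r\le n-1$ edges. Let $\rho_j$ be its reduced consumptions and $z_j^*$ its true values of $z$. Its final SoC is at least $-B$, so it consumes at most $2B$, and $\sum_j\rho_j\le3B$.

On edge $j$, choose the least listed $k$ with $k\zeta\ge\rho_j$. No travel time increases. By (9), the recorded values $z_j$ satisfy $z_0^*-z_0\le\zeta$ and
$$z_j^*-z_j\le\max\{\zeta,\ z_{j-1}^*-z_{j-1}+\rho_j/K+2\zeta\}.$$
Therefore $z_j^*-z_j\le\zeta+3\delta+2(n-1)\zeta\le5\delta$ for all $j$.

The additional margin $5/K$ covers this loss. Also $z_j\ge z_r^*-5\delta\ge-2B$. So all these states exist and the last one is a target. ∎

### A.4 Proof of Lemma 2

Consider a stop with session $(v,a,b,\theta)$, departure time $\tau$ and footprint $f$. We drop the subscript $v$. Let $\lceil\cdot\rceil_\delta$ and $\lfloor\cdot\rfloor_\delta$ round to the lattice $\alpha B+\delta\mathbb Z$, and put
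$$a^+=\lceil a\rceil_\delta+2\delta,\qquad b^-=\lfloor b\rfloor_\delta-\delta.$$

**Short sessions.** If $a^+\ge b^-$, use an empty session with $a'=b'=\max\{\alpha B,b^-\}$ at the old start time, and keep $\tau$. Its footprint is zero.

**Trimming.** Otherwise set $a'=a^+$, $b'=b^-$ and $\theta'=h\lfloor\theta/h\rfloor$. Both SoC values lie in $X$. By (3),
$$\theta'+\Psi(a')\ge\theta+\Psi(a'-\delta)\ge\theta+\Psi(a+\delta),\qquad \theta'+\Psi(b')\le\theta+\Psi(b-\delta).$$
So the new window lies within the period in which the old session went from $a+\delta$ to $b-\delta$.

Since $\theta'\le\theta$ and $\Phi$ is concave, $\Phi'(t-\theta')\le\Phi'(t-\theta)$ for almost every $t$ in the new window. Write $g(x)=\pi(\theta+\Psi(x))/\eta$. By (1) and $\pi\ge0$, the new footprint $f'$ satisfies

$$f'\le I:=\int_{a+\delta}^{b-\delta}g(x)\,dx\le f. \tag{10}$$

**Case 1: the old window contains no turning point.** Then $g$ is monotone on $[a,b]$. On one of $[a,a+\delta]$ and $[b-\delta,b]$, it is at least its maximum over $[a+\delta,b-\delta]$. The middle interval has length at most $K\delta$, so that end contributes at least $I/K$ to $f$. Hence

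$$f'+f'/K\le f. \tag{11}$$

We keep the departure time $\tau$.

**Case 2: the old window contains a turning point $p$.** Let $\sigma=\theta+\Psi(b)$ and $\sigma'=\theta'+\Psi(b')$ be the old and new end times. Let $\Delta=\Psi(b'+\delta)-\Psi(b')$. Since $b'+\delta\le b$, we have $\sigma'+\Delta\le\sigma$.

We claim that $A(v,b')$ meets $[\sigma',\sigma]$. If $p\ge\sigma'$, then $p$ itself lies in both sets. If $p<\sigma'$, then $p\ge\theta+\Psi(a)$ and the convexity of $\Psi$ give
$$0<\sigma'-p\le\Psi(b')-\Psi(a)\le\frac{b'-a}{\delta}\,\Delta\le K\Delta.$$
So $j=\lceil(\sigma'-p)/\Delta\rceil$ is at most $K$, and $p+j\Delta\in[\sigma',\sigma'+\Delta]$. This proves the claim.

We depart at this anchor time, which is at most $\sigma\le\tau$.

**Assembling the plan.** In every case, the new session starts no earlier and lasts no longer than the old one, and the departure is no later. Moreover $a'\le a+3\delta$ and $b'\ge b-2\delta$.

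By (F2), each old leg has margin $\mu+\epsilon-5/K\ge\mu+5/K$ with respect to the new SoC values. By Lemma 1, the table leg is no slower. Substituting the table legs preserves (2) and gives a grid plan.

Every unanchored stop is empty or falls under Case 1. Summing (11) over the nonempty unanchored stops, and $f'\le f$ over all other stops, gives $F'+S/K\le F$. ∎

### A.5 Proof of Lemma 3

By induction on (5) and (7), every finite entry $\mathrm{Dep}_i(v,b,\ell)$ is realized by the first $i$ legs and stops of a grid schedule with footprint at most $\ell$. Together with (8), this proves the first statement.

For the second, let the given plan have $k$ stops with footprints $f_1,\dots,f_k$. Let $U_i$ be the set of unanchored stops among the first $i$ that have positive footprint. We construct levels $\ell_i=w_i+j_i\gamma$, with $w_i\in\mathcal W_i$ and integers $j_i\ge0$, such that

$$
\mathrm{Dep}_i(v_i,b_i,\ell_i)\le\tau_i,\qquad
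\ell_i\le\sum_{r\le i}f_r+|U_i|\gamma,\qquad
j_i\le\sum_{r\in U_i}\lceil f_r/\gamma\rceil. \tag{12}
$$

The last sum is empty if $S=0$, in which case $\gamma=0$ is also allowed. Otherwise it is at most $S/\gamma+N\le J$. So the last inequality ensures $\ell_i\in\mathcal L_i$.

Start with $w_0=j_0=0$, and suppose (12) holds for $i-1$. By (2) and (5),
$$R_i(v_i,a_i,\ell_{i-1})\le\theta_i+\Psi_{v_i}(a_i).$$
Hence $\mathcal O_i(v_i,b_i)$ contains a pair $(t,\ell_{i-1}+f_i)$ with $t\le\tau_i$. There are three possibilities.

- If stop $i$ is anchored, let $w_i$ be the value that (6) inserts for $(v_i,b_i,\tau_i)$, and let $j_i=0$. Then $w_i\le\ell_{i-1}+f_i$, and $w_i$ is attained by a pair with time at most $\tau_i$.
- If it is unanchored and $f_i=0$, let $w_i=w_{i-1}$ and $j_i=j_{i-1}$.
- If it is unanchored and $f_i>0$, let $w_i=w_{i-1}$ and $j_i=j_{i-1}+\lceil f_i/\gamma\rceil$. Then $\ell_{i-1}+f_i\le\ell_i\le\ell_{i-1}+f_i+\gamma$.

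In each case (7) gives (12). Finally, $\ell_k$ satisfies (8), and $\ell_k\le F'+\nu\gamma$. ∎

### A.6 Proof of Theorem 2

By Lemma 3 and (F1), the output is a plan with margin $\mu$. This gives the feasibility claims and the first inequality.

Take any plan with margin $\mu+\epsilon$ and footprint $F$. Lemma 2 gives a grid plan with $F'+S/K\le F$. If $S=0$, then $\nu=0$, and every run returns footprint at most $F'\le F$.

If $S>0$, then $F_{\min}\le S\le NF_{\max}$. So $\Gamma$ contains some $\gamma\in[S/(2NK),S/(NK)]$. By Lemma 3, that run returns footprint at most
$$F'+N\gamma\le F'+S/K\le F.\qquad∎$$

### A.7 Proof of Proposition 2

**One run.** Each stage adds at most $Z(K+1)^2$ base values. Hence every $\mathcal L_i$ has size at most
$$L=(J+1)\bigl(1+NZ(K+1)^2\bigr).$$
Evaluating (5) takes $O(q^2K^2L)$ operations per stage.

For (6) and (7), fix $v$ and an admissible pair $a<b$. The time $R_i(v,a,\ell)$ is non-increasing in $\ell$. So the admissible offsets split into at most $L$ intervals, on each of which the least available level is constant. Cut these intervals also at $\hat t-\Psi_v(b)$ for $\hat t\in A(v,b)$. There are still $O(L)$ intervals. One session query per interval, followed by prefix minima, gives the contributions to (6).

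For (7), scan $\mathcal L_i$ downward and the intervals from left to right. The first offset that meets a level can only move right as the level falls. Each query therefore settles a level or discards an interval, and $O(L)$ queries suffice. Empty sessions are handled by merging sorted lists.

There are $O(qK^2)$ triples $(v,a,b)$. Apart from sorting, a run thus costs $O(Nq^2K^2L)$. Adding Lemma 1 gives the operation count.

**Session queries.** By (1), $f_v(a,b,\theta)$ is a linear combination of shifts of an antiderivative of $\pi_v$, with at most two terms per piece of $\Phi_v$. It is therefore piecewise quadratic in $\theta$, with polynomially many pieces. Split each piece at its extremum and use binary search on $h\mathbb Z$. This answers a query exactly in polynomial time.

**The bound $F_{\min}$.** Let $Q_v$ be a common denominator of $h$, $T$, the breakpoint times of $\pi_v$ and $\Phi_v$, and all $\Psi_v(x)$ with $x\in X$. Since $X$ is an arithmetic progression and $\Psi_v$ is piecewise linear, $\log Q_v$ can be taken polynomial in the input length and $\log K$.

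The window of a nonempty grid session is a union of cells $[j/Q_v,(j+1)/Q_v]$. On each cell the intensity is linear and the power is constant. Let $r_v$ be the least slope of $\Phi_v$. Let $\pi_v^+$ be the least positive value of $\pi_v$ at a breakpoint, counting $0$ and $T$.

By linear interpolation, a positive value of $\pi_v$ at a cell endpoint is at least $\pi_v^+/(Q_vT)$. A session with positive footprint therefore emits at least
$$r_v\pi_v^+/(2\eta Q_v^2T).$$
Take $F_{\min}$ to be the least of $F_{\max}$ and these numbers, over the stations with $\pi_v\not\equiv0$. Then $\Lambda=O(\log(2NF_{\max}/F_{\min}))$ is polynomially bounded as claimed.

**Bit lengths.** Every level is a sum of at most $N$ session footprints and a multiple $j\gamma$ with $j\le(N+1)J$. Every stored time is $0$ or the end of a grid session, plus at most $N+1$ table entries and overheads. A table entry is a sum of at most $3nK$ edge times. All these numbers have polynomial length. ∎

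### A.8 Proofs of Corollaries 1 and 2

**Corollary 1.** The chain of inequalities is Theorem 2 applied twice.

For convergence, it suffices to show that $C=\lim_{\epsilon\downarrow0}\mathrm{OPT}(-\epsilon)$ is at least $\mathrm{OPT}$. We may assume $C<\infty$. Choose plans with margins tending to $0$ and footprints tending to $C$. By (F1) their legs may be taken simple, so along a subsequence the paths and stations are fixed. The remaining variables are bounded, and the constraints and footprint are continuous. A limit point is then a feasible plan with footprint $C$.

For the average, monotonicity and non-negativity give
$$
\int_0^{\bar\mu}\bigl(\mathrm{OPT}(\mu+\epsilon)-\mathrm{OPT}(\mu-\epsilon)\bigr)\,d\mu
\le\int_{\bar\mu-\epsilon}^{\bar\mu+\epsilon}\mathrm{OPT}(\mu)\,d\mu
\le2\epsilon\,\mathrm{OPT}(\bar\mu+\epsilon).\qquad∎
$$

**Corollary 2.** Put $\epsilon=\epsilon'/((N+1)(1+\kappa))$. We turn any feasible plan for reserve $\alpha$ into a plan with margin $\epsilon$ for reserve $\alpha-\epsilon'$, without increasing its footprint. Theorem 2, applied with reserve $\alpha-\epsilon'$ and $\mu=0$, then proves the claim.

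Keep all legs and session windows. Starting from $x_0=0$, define
$$
\tilde a_i=a_i-x_{i-1}-\epsilon B,\qquad
\tilde b_i=\Phi_{v_i}\bigl(\Psi_{v_i}(\tilde a_i)+\Psi_{v_i}(b_i)-\Psi_{v_i}(a_i)\bigr),\qquad
x_i=b_i-\tilde b_i.
$$
Use the first formula also for the final target $a_{k+1}$. Every leg now has margin $\epsilon$.

By concavity, the new power is at least the old power throughout each window. Thus $0\le x_i\le x_{i-1}+\epsilon B$, and in particular $\tilde a_i\ge(\alpha-i\epsilon)B\ge0$. The total extra energy charged is
$$Y=\sum_{i=1}^k(x_{i-1}+\epsilon B-x_i)\le N\epsilon B.$$
It adds at most $\kappa\pi_{\min}Y/\eta$ to the footprint.

Now cancel the last $\kappa Y$ units of energy charged on the trip, or all of it if there is less. This shortens one session and empties the later ones. Lower each subsequent SoC value by the amount cancelled before it. Under the stage rule the margins are unchanged.

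The footprint either becomes zero or falls by at least $\pi_{\min}\kappa Y/\eta$, so it is at most the original footprint. All session SoC values and the final target remain at least
$$\alpha B-(N+1)\epsilon B-\kappa N\epsilon B\ge(\alpha-\epsilon')B.\qquad∎$$

### A.9 Proof of Theorem 3

Set $\epsilon=\epsilon_\beta/(N+1)$ and $\mu=-\epsilon$. Use no anchors, and allow arbitrary real offsets.

**Rounding.** In A.4, give each nonempty trimmed session its old start time. It is no longer than before, and its frozen intensity is unchanged. Since
$$b-a\ge b'-a'+\delta\ge(1+1/K)(b'-a'),$$
inequality (11) holds at every stop. Applied to an optimal plan, the argument gives a grid plan with footprint $S$ and $S+S/K\le\mathrm{OPT}$. Lemma 3 holds with the same proof.

**Search.** First run with $\gamma=0$. By Lemma 3, this finds a grid plan with zero footprint whenever one exists. If it fails, compactness shows that the least footprint of a grid plan is positive.

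In that case start with $\gamma=F_{\max}/K$ and halve $\gamma$ until a run fails. Keep the best plan found, with footprint $\hat F$. Every run with $\gamma\ge S/(2NK)$ succeeds, so we reach a value in $[S/(2NK),S/(NK)]$. Hence $\hat F\le S+S/K\le\mathrm{OPT}$.

A successful run returns footprint at most $J\gamma\le3NK\gamma$. So the search terminates, after $O(\log(2NF_{\max}/\hat F))$ runs.

**Time.** There are $L=O(NK)$ levels. Finding the first offset that meets a threshold takes $O(n_\pi)$ evaluations and inversions. By A.7, a run costs $O(n_\pi N^2q^2K^3)$. Substituting $K=O(N/\epsilon_\beta)$ and adding Lemma 1 gives the bound.

**Driving the plan.** Measure the enlarged battery on the scale $[-\epsilon_\beta B,B]$. The linear extension of $\Psi_v$ below zero is convex. We show by induction that the truck leaves stop $i$ with SoC at least $b_i-i\epsilon B$. This holds at the origin.

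Leg $i$ has margin $-\epsilon$, and the SoC recursion is monotone and 1-Lipschitz. So the true SoC stays at least $-i\epsilon B\ge-\epsilon_\beta B$ on that leg. The truck arrives with some SoC $y\ge a_i-i\epsilon B$.

At the planned start time, charge from $y$ to $\min\{b_i,\,y+b_i-a_i\}$, or do not charge if $y\ge b_i$. This uses no more energy than planned. It also takes no longer: for $y\le a_i$ this follows from convexity, and for $y>a_i$ from monotonicity. The resulting SoC is at least $b_i-i\epsilon B$, which completes the induction.

The schedule thus meets the deadline, never empties the enlarged battery below its lower limit, and emits at most $\hat F\le\mathrm{OPT}$. ∎
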